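# The exact cost of a block in nonsmooth convex optimization over a Cartesian product

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted Mirror Descent maximizes a concave function over a product of $N$ convex sets, and its error bound contains one term for each block. We ask what a block really costs when $N$ is much larger than the number $K$ of iterations. For simplices and for all Euclidean blocks, and for every $K$, the minimax error per block converges to the least weighted regret of online linear optimization on a single block. On the cube, for example, the limit is $2^{1-K}\binom{K-1}{\lfloor (K-1)/2\rfloor}$. For arbitrary normed blocks we obtain the exact leading constant throughout the range $1\ll K\ll N$. With the best distance function, the weighted Mirror Descent bound exceeds this constant by a factor of at most $\sqrt2$ in every geometry. The factor tends to one when the range of the distance function is large compared with the squared diameter. Explicit constants follow for the domains that arise in Markov Random Fields optimization.

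**Keywords** Mirror Descent · Oracle complexity · Minimax regret · Markov Random Fields

## 1 Introduction

Decomposition often produces nonsmooth problems with a very large number of small blocks, on which a first order method can afford only a few iterations. Such problems have the form

$$\max_{x\in\mathcal X} f(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_N. \tag{1}$$

We make the following assumptions.

- Each $\mathcal X_i$ is a compact convex set of diameter $2r_i>0$ in a finite-dimensional normed space. All norms are written $\|\cdot\|$, and their duals $\|\cdot\|_*$.
- The function $f$ is concave, with maximum $f^*=f(x^*)$.
- At any $x\in\mathcal X$, an oracle returns $f(x)$ and a subgradient $g$ whose blocks satisfy $\|g_i\|_*\le L_i$, where $L_i>0$.

Luong, Parpas, Rueckert and Rustem [15] solve (1) by a weighted Mirror Descent (MD) algorithm and choose the weights that minimize its optimality bound. The result is a sum over the blocks, and each block takes the step it would take if it were alone. In their application to Markov Random Fields (MRF), the entropy phase runs for twenty iterations, while the blocks are far more numerous.

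Alone, a small block is easy: a cutting plane method solves it at a linear rate. We therefore ask how much one block among many adds to the error of the best possible method. We show that it adds exactly its regret against an adversary who may change the objective at every iteration. In the limit of many blocks, the optimal method needs neither function values nor communication between blocks. This identity lets us measure the loss of weighted MD against all first order methods.

Exact minimax errors are known for the Euclidean ball of high dimension [13], where the optimal subgradient methods have also been classified [26]. In other geometries, the results we know determine the error up to constant or logarithmic factors [7,8,17]. Regret always gives an upper bound, but on a single set this bound can be far from the truth. Bullins et al. [8] reach the rate $\tilde O(1/K)$ for Euclidean-Lipschitz functions on the $\ell_1$ ball, where regret gives $K^{-1/2}$. By our results, such gains vanish in long products.

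For the online problem, Srebro, Sridharan and Tewari [23] showed that some distance function is optimal up to logarithms. Gatmiry, Schneider and Jegelka [14] improved this to a universal constant for symmetric sets. We obtain the constant $\sqrt2$ without assuming that the set is symmetric. We also extend the asymptotic optimality of exponential weights [9] to all geometries. Products of Euclidean instances were recently used in [25] for a different purpose, a minimax theorem for the averaging weights of the projected subgradient method.

Section 2 recalls the weighted MD bound. Section 3 proves matching upper and lower bounds and compares them with weighted MD. Section 4 evaluates the constants for the MRF domains.

## 2 Weighted Mirror Descent and the minimax error

A method generates $x^1,\dots,x^K\in\mathcal X$, each point depending on the earlier oracle answers. Its error is $f^*-\max_k f(x^k)$. Let $\mathcal E_K$ be the infimum, over deterministic methods, of the worst-case error.

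A function $\psi$ is 1-strongly convex if, for $0\le\lambda\le1$,

$$\psi(\lambda x+(1-\lambda)y)\le\lambda\psi(x)+(1-\lambda)\psi(y)-\tfrac12\lambda(1-\lambda)\|x-y\|^2 .$$

**Theorem 1** [15] *Equip each $\mathcal X_i$ with the Bregman distance $D_i$ of a 1-strongly convex function, and suppose that $D_i\le\Omega_{\mathcal X_i}$. With optimal weights, weighted MD has error at most $\sum_iL_i\sqrt{2\Omega_{\mathcal X_i}}/\sqrt K$.*

*Remark 1.* Only distances from the starting point are needed in this bound, and $D_i(\cdot,x_i^1)$ is itself 1-strongly convex. Put

$$\Omega_i=\inf\{\sup\psi-\inf\psi:\ \psi\text{ is 1-strongly convex on }\mathcal X_i\}.$$

Optimizing Theorem 1 over distances and starting points gives the benchmark

$$\frac1{\sqrt K}\sum_{i=1}^N L_i\sqrt{2\Omega_i}. \tag{2}$$

## 3 The exact optimality bound

When discussing one block we call it $X$, drop the index $i$, and write $h(s)=\max_{x\in X}\langle s,x\rangle$.

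### 3.1 Weighted regret of a block

A *plan* of length $K$ for $X$ consists of:

- a finite probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_K$, where $\mathcal F_0$ need not be trivial;
- martingale differences $d_1,\dots,d_K$ with $\|d_k\|_*\le1$;
- a martingale $M_0,\dots,M_K$ with values in $X$.

Write $\Delta M_k=M_k-M_{k-1}$. The *payoffs* of the plan are $p_k=\mathbb E\langle d_k,\Delta M_k\rangle=\mathbb E\langle d_k,M_K\rangle$. For $w\in\mathbb R_+^K$ define

$$V(w)=\sup_{\text{plans}}\sum_kw_kp_k=\sup_{\text{plans}}\mathbb E\,h\Big(\sum_kw_kd_k\Big).$$

The two suprema agree because $M_K$ can be chosen to attain the maximum in $h$. This is the martingale form of minimax regret (compare [2]), with weight $w_k$ on round $k$. Let $\Sigma_K$ be the set of probability vectors in $\mathbb R^K$, and put

$$\mathcal V_K=\min_{w\in\Sigma_K}\sum_{i=1}^NL_iV_i(w). \tag{3}$$

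**Lemma 1**

*(a) Every plan satisfies $\sum_k\mathbb E\|\Delta M_k\|^2\le2\Omega$. Moreover, $r\|w\|_2/\sqrt3\le V(w)\le\sqrt{2\Omega}\,\|w\|_2$.*

*(b) If $K'\ge K$, then $\mathcal V_{K'}\ge(K/K')\mathcal V_K$.*

*(c) For every $v<\mathcal V_K$ there are plans, one for each block, with $\sum_iL_ip_{k,i}\ge v$ for all $k$.*

*Proof* (a) The first claim is the classical martingale estimate for strongly convex functions [20]. If $Y\in X$ has mean $m$, then

$$\psi(m)\le\mathbb E\psi(m+\lambda(Y-m))\le(1-\lambda)\psi(m)+\lambda\mathbb E\psi(Y)-\tfrac12\lambda(1-\lambda)\mathbb E\|Y-m\|^2 .$$

Rearranging and letting $\lambda\downarrow0$ gives $\mathbb E\|Y-m\|^2\le2(\mathbb E\psi(Y)-\psi(m))$. Apply this conditionally at each step and sum. The Cauchy–Schwarz inequality then gives the upper bound on $V$.

For the lower bound, choose $\|g\|_*=1$ with $h(g)+h(-g)=2r$, and let $d_k=\varepsilon_kg$ with independent random signs. This gives $V(w)\ge r\,\mathbb E|\sum_kw_k\varepsilon_k|\ge r\|w\|_2/\sqrt3$ by Khintchine's inequality.

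(b) The function $V$ is positively homogeneous and is unchanged by deleting zero weights. It is nondecreasing in each weight, since $d_k$ can be scaled down. Now keep the $K$ largest entries of $w\in\Sigma_{K'}$, whose sum is at least $K/K'$.

(c) The payoff vectors of a block form a bounded convex set $P_i$, because one can choose between two plans at random and reveal the choice in $\mathcal F_0$. With $P=\sum_iL_iP_i$, the minimax theorem gives

$$\mathcal V_K=\min_{w\in\Sigma_K}\sup_{p\in P}\langle w,p\rangle=\sup_{p\in P}\min_kp_k .\qquad\square$$

### 3.2 An algorithm with independent blocks

Call $X$ a *Fejér block* if for every point $z$ of its space there is $x\in X$ with $\|u-x\|\le\|u-z\|$ for all $u\in X$. Every Euclidean block has this property, by projection.

So does the simplex with the $\ell_1$ norm, which we always regard as a subset of its affine hull. Indeed, let the coordinates of $z$ sum to one, and put $x=z_+/\|z_+\|_1$. For $u$ in the simplex,

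$$\|u-x\|_1\le\|u-z_+\|_1+\|z_+\|_1-1=\|u-z\|_1 .$$

Fix $w$ and define $R_k(s)=\sup_{\text{plans}}\mathbb E\,h(s+\sum_{j>k}w_jd_j)$. Then $R_K=h$ and $R_0(0)=V(w)$.

**Lemma 2** *If $X$ is a Fejér block, then for every $k$ and $s$ there is $z\in X$ such that*

$$R_k(s+w_kg)\le R_{k-1}(s)+w_k\langle g,z\rangle\qquad\text{whenever }\|g\|_*\le1. \tag{4}$$

*Proof* We may assume $w_k>0$. Concatenating plans shows that $\mathbb ER_k(s+w_kd)\le R_{k-1}(s)$ for every finitely supported mean-zero $d$ in the dual unit ball. Thus the concave envelope of $g\mapsto R_k(s+w_kg)$ on that ball is at most $R_{k-1}(s)$ at the origin. A supporting hyperplane at this interior point gives (4) with some $z$, possibly outside $X$.

The function $R_k$ is a supremum of affine functions $\langle s,u\rangle+b$ with $u=\mathbb EM_K\in X$. Hence

$$\max_{\|g\|_*\le1}\big[R_k(s+w_kg)-w_k\langle g,z\rangle\big]=\sup_{(u,b)}\big[\langle s,u\rangle+b+w_k\|u-z\|\big].$$

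By the Fejér property, $z$ can be moved into $X$ without increasing this quantity. □

We combine these moves with the averaging scheme of Nesterov and Shikhman [18] and Cutkosky [11].

**Algorithm 1.** Choose $w$ attaining (3) and set $s_i^0=0$. For $k=1,\dots,K$:

1. In each block, choose $z_i^k\in\mathcal X_i$ satisfying (4) at $s=s_i^{k-1}$.
2. Set $x^k=A_k^{-1}\sum_{j\le k}w_jz^j$, where $A_k=\sum_{j\le k}w_j$. If $A_k=0$, set $x^k=z^k$.
3. Obtain the subgradient $g^k$ at $x^k$, and set $s_i^k=s_i^{k-1}+w_kg_i^k/L_i$.

**Theorem 2** *On a product of Fejér blocks, Algorithm 1 satisfies $f^*-f(x^K)\le\mathcal V_K$.*

*Proof* Since $A_kx^k=A_{k-1}x^{k-1}+w_kz^k$, the subgradient inequality at $x^k$ gives

$$w_kf^*+A_{k-1}f(x^{k-1})\le A_kf(x^k)+w_k\langle g^k,x^*-z^k\rangle .$$

Summing over $k$, we obtain, for any choice of $w\in\Sigma_K$ and $z^k\in\mathcal X$,

$$f^*-f(x^K)\le\sum_iL_i\Big[h_i(s_i^K)-\sum_kw_k\langle g_i^k/L_i,z_i^k\rangle\Big]. \tag{5}$$

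Summing (4) bounds the $i$th bracket by $V_i(w)$. □

### 3.3 The matching lower bound

The idea is to let different blocks follow different branches of their plans, so that sums over blocks behave like expectations. The next lemma makes the required cancellations exact, at a cost confined to $O(K)$ blocks per step. It uses the vertex-counting argument behind the Shapley–Folkman lemma; see [4,5].

Fix plans of length $K$ and write

$$c_{k,i}=L_i\langle d_{k,i},\Delta M_{k,i}\rangle,\qquad e_{k,i}=L_i\|\Delta M_{k,i}\|,\qquad a_i=2L_ir_i .$$

Thus $|c_{k,i}|\le e_{k,i}\le a_i$. Put $v_k=\sum_i\mathbb Ec_{k,i}$ and $q_k=\sum_i\mathbb Ee_{k,i}^2$.

**Lemma 3** *Suppose that points $y^1,\dots,y^K$ are presented one at a time. After each $y^k$ one can produce an affine function $\ell_k$, whose slope $g^k$ satisfies $\|g_i^k\|_*\le L_i$, so that $\ell_k(y^j)=0$ for all $j\le k$. At the end there is a point $x^\circ\in\mathcal X$ with*

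$$\ell_k(x^\circ)\ge v_k-3\min\Big\{(2K+1)\max_ia_i,\ \sqrt{(2K+1)q_k}\Big\}\qquad\text{for all }k. \tag{6}$$

*Proof* Regard each plan as a forest whose nodes of depth $k$ are the atoms of $\mathcal F_k$. A *state* of depth $k$ is a family $\pi=(\pi_i)$ of probability distributions on these nodes. We write $\mathbb E_\pi$ for expectation when block $i$ starts from $\pi_i$ and then follows the transition probabilities of its plan. A block is *mixed* if $\pi_i$ is not a point mass.

Suppose that $n$ linear equations have a solution in a product of $N$ simplices. A vertex of the solution set has at most $N+n$ positive coordinates, and so has at most $n$ mixed blocks.

We construct states $\pi^0,\dots,\pi^K$ such that $\pi=\pi^k$ satisfies

$$\sum_i\mathbb E_\pi c_{j,i}=v_j,\qquad\sum_i\mathbb E_\pi e_{j,i}^2=q_j\qquad(\max\{k,1\}\le j\le K). \tag{7}$$

Let $I_k$ be the set of mixed blocks of $\pi^k$, and let $m^k=(\mathbb E_{\pi^k}M_{k,i})_i\in\mathcal X$. The initial laws of the plans solve (7) for $k=0$, so we can choose $\pi^0$ with $|I_0|\le2K$.

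At step $k$, consider states $\pi$ in which each $\pi_i$ is supported on children of nodes in the support of $\pi_i^{k-1}$. Define

$$m(\pi)_i=\mathbb E_\pi M_{k,i},\qquad g(\pi)_i=\begin{cases}L_i\,\mathbb E_\pi d_{k,i},&i\notin I_{k-1},\\0,&i\in I_{k-1}.\end{cases}$$

Impose (7) together with

$$\langle g(\pi),y^j-m^{k-1}\rangle=0\quad(j\le k),\qquad\langle g^j,m(\pi)-m^{k-1}\rangle=0\quad(j<k). \tag{8}$$

These are $2(K-k+1)+k+(k-1)=2K+1$ linear equations in $\pi$. They are solved by advancing $\pi^{k-1}$ one step with the transition probabilities, since this gives $g(\pi)=0$ and $m(\pi)=m^{k-1}$. Let $\pi^k$ be a vertex solution, so that $|I_k|\le2K+1$. Set

$$g^k=g(\pi^k),\qquad\ell_k(x)=\langle g^k,x-m^{k-1}\rangle,\qquad x^\circ=m^K .$$

By (8), $\ell_k(y^j)=0$ for $j\le k$, and $\ell_k(x^\circ)=\sum_i\langle g_i^k,m_i^k-m_i^{k-1}\rangle$. We bound the $i$th term, with expectations taken under $\pi^k$.

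- If $i\notin I_{k-1}\cup I_k$, the term equals $\mathbb Ec_{k,i}$.
- If $i\in I_{k-1}$, it is zero, and hence at least $\mathbb Ec_{k,i}-\mathbb Ee_{k,i}$.
- If $i\in I_k\setminus I_{k-1}$, it equals $L_i\langle\mathbb Ed_{k,i},\mathbb E\Delta M_{k,i}\rangle\ge-\mathbb Ee_{k,i}\ge\mathbb Ec_{k,i}-2\mathbb Ee_{k,i}$.

Therefore

$$\ell_k(x^\circ)\ge v_k-\sum_{i\in I_{k-1}}\mathbb Ee_{k,i}-2\sum_{i\in I_k}\mathbb Ee_{k,i}.$$

Each sum is at most $(2K+1)\max_ia_i$. By Cauchy–Schwarz and (7), each is also at most $\sqrt{(2K+1)q_k}$. □

**Theorem 3** *Let $Q=(2\sum_iL_i^2\Omega_i)^{1/2}$. For arbitrary blocks and every $K$:*

*(a) $\mathcal E_K\ge\mathcal V_K-3(2K+1)\max_ia_i$.*

*(b) $\mathcal E_K\ge\big(1-7(Q/\mathcal V_K)^{2/3}\big)\mathcal V_K$.*

*(c) Let $0<\delta<1$ and $\tau=\|a\|_2\sqrt{2\log(4K^2/\delta)}$. There is a random instance on which every randomized method has error at least $\mathcal V_K-(2K+1)\tau$ with probability at least $1-\delta$.*

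*Proof* Take $K'\ge K$, a number $v<\mathcal V_{K'}$, and plans of length $K'$ as in Lemma 1(c). Fix stages $k_1<\dots<k_K$ and $\eta>0$. Run Lemma 3, presenting the method's point $x^j$ at stage $k_j$ and an arbitrary point at each other stage. Answer the $j$th query with the value of

$$f_j=\min_{l\le j}(\ell_{k_l}+l\eta)$$

and the slope of its first active piece.

For $l>j$, the $l$th piece has value $l\eta>j\eta\ge f_j(x^j)$ at $x^j$. Hence $f=f_K$ coincides with $f_j$ near $x^j$, and all answers are correct for the admissible function $f$. The error is at least $\min_j\ell_{k_j}(x^\circ)-K\eta$. We apply (6), with $K'$ in place of $K$, and let $\eta\downarrow0$ and $v\uparrow\mathcal V_{K'}$.

(a) Take $K'=K$.

(b) We may assume $Q\le\mathcal V_K$. Put $\epsilon=(Q/\mathcal V_K)^{2/3}$, $n=\lfloor\epsilon K\rfloor$ and $K'=K+n$. Lemma 1(a) gives $\sum_kq_k\le Q^2$. Choose the $K$ stages with the smallest $q_k$, so that $q_{k_j}\le Q^2/(n+1)$. Since $(2K'+1)/(n+1)\le4/\epsilon$, Lemma 1(b) yields

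$$\mathcal E_K\ge(1-\epsilon)\mathcal V_K-6Q/\sqrt\epsilon=(1-7\epsilon)\mathcal V_K .$$

(c) We use increasing offsets, as in [16]. Take plans of length $K$ with $v=\mathcal V_K-\tau$ and sample them independently. Define

$$\ell_k(x)=\sum_iL_i\langle d_{k,i},x_i-M_{k-1,i}\rangle,\qquad f_j=\min_{k\le j}(\ell_k+2k\tau).$$

Fix the method's random seed and answer its $j$th query using $f_j$. Then $x^j$ is determined by the plans up to time $j-1$.

For $j\le k$, conditionally on the past at time $k-1$, the value $\ell_k(x^j)$ is a sum of independent mean-zero terms bounded by $a_i$. The value $\ell_k(M_K)$ is a sum of independent terms with the same bounds, and its mean is at least $v$. Apply Hoeffding's inequality to these at most $2K^2$ sums. With probability at least $1-\delta$,

$$|\ell_k(x^j)|<\tau\quad(j\le k),\qquad\ell_k(M_K)>v-\tau\quad(k\le K).$$

On this event $f=f_K$ agrees with $f_j$ near each $x^j$, so the run is the true run on $f$. Moreover, $f(x^j)<(2K+1)\tau$ and $f(M_K)>v+\tau$. □

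The loss in (a) depends neither on the number of blocks nor on their dimensions. The proof also covers any oracle whose answer is determined by $f$ near the query point.

**Corollary 1** *Let $\mathcal X=X^N$ for a Fejér block $X$, and let $L_i=1$. For every $K$,*

$$\lim_{N\to\infty}\frac{\mathcal E_K}N=\min_{w\in\Sigma_K}V(w).$$

*The same limit holds for the minimax expected error of randomized methods. For deterministic methods, $\mathcal E_K/\mathcal V_K\to1$ whenever $K=o(N)$.*

*Proof* Combine Theorems 2 and 3. For the last claim, Lemma 1(a) gives $(Q/\mathcal V_K)^2\le6\Omega K/(r^2N)$. □

*Remark 2.* The range $K=o(N)$ is optimal up to a logarithm. The center of gravity method [17] has error $O(Ne^{-cK/N})$, where the constants depend on $X$. This is $o(\mathcal V_K)$ once $K\ge CN\log N$.

### 3.4 The leading constant for an arbitrary block

We now let $K$ grow, and the Fejér assumption becomes unnecessary. For a scalar Brownian motion $B$, put

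$$U(s,t)=\sup\mathbb E\,h\Big(s+\int_0^tg_u\,dB_u\Big),\qquad\gamma=U(0,1),$$

where the supremum is over progressively measurable $g$ with $\|g_u\|_*\le1$. Such control problems are known to describe the limits of online games [12,19,22]. We include the arguments, because we need feasible iterates and uniformity in $w$.

The function $U(\cdot,t)$ is a supremum of affine functions with slopes in $X$. Jensen's inequality, subadditivity of $h$ and Brownian scaling give

$$h(s)\le U(s,t)\le h(s)+\gamma\sqrt t,\qquad U(\lambda s,\lambda^2t)=\lambda U(s,t). \tag{9}$$

Let $Z$ be standard normal. Using a constant control up to time $\delta$ and a nearly optimal one afterwards gives

$$\mathbb E\,U(s+\sqrt\delta Zg,t)\le U(s,t+\delta)\qquad(\|g\|_*\le1). \tag{10}$$

**Lemma 4** *The function $U$ is continuously differentiable for $t>0$. If $\|g\|_*\le1$, then $y\mapsto U(s+yg,t)$ has a Lipschitz derivative, and for almost every $y$,*

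$$0\le\partial_y^2U\le2\,\partial_tU\le\gamma/\sqrt t .$$

*Proof* Let $\lambda=\sqrt{1+\delta/t}$. By scaling and convexity,

$$U(s,t+\delta)=\lambda U(s/\lambda,t)\le U(s,t)+(\lambda-1)U(0,t)\le U(s,t)+\frac{\gamma\delta}{2\sqrt t}.$$

Insert this in (10), subtract $U(s,t)$, divide by $\delta$ and let $\delta\downarrow0$. Along each line we obtain $0\le\partial_y^2U\le\gamma/\sqrt t$ in the sense of distributions. A convex function that is differentiable along every line is continuously differentiable. Scaling extends this to $(s,t)$. The same limit in (10) now gives $\partial_y^2U\le2\partial_tU$, and the display bounds $\partial_tU$. □

**Theorem 4** *Let the normed sets $\mathcal X_i$ come from a fixed finite list, with arbitrary $L_i$. If $K\to\infty$ and $K\sum_iL_i^2/(\sum_iL_i)^2\to0$, then*

$$\mathcal E_K=\frac{1+o(1)}{\sqrt K}\sum_{i=1}^NL_i\gamma_i. \tag{11}$$

*Proof* *Upper bound.* For one block, let $\tilde U(s,t)=\mathbb E\,U(s+\eta Y,t+\eta\vartheta)$. Here $Y$ and $\vartheta$ are independent with smooth compactly supported densities, $\mathbb EY=0$ and $\vartheta\in[1,2]$.

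For $t\ge0$, the function $\tilde U$ is smooth, and its derivatives of each positive order are bounded. It satisfies $\tilde U\ge h$ and $\nabla_s\tilde U\in X$, and it inherits the inequality $\partial_y^2\tilde U\le2\partial_t\tilde U$. With $\epsilon=K^{-1/2}$, Taylor's formula gives

$$\tilde U(s+\epsilon g,t-\epsilon^2)\le\tilde U(s,t)+\epsilon\langle g,\nabla_s\tilde U(s,t)\rangle+C_\eta\epsilon^3\qquad(\|g\|_*\le1).$$

Run Algorithm 1 with $w_k=1/K$, replacing step 1 by

$$z_i^k=\nabla_s\tilde U_i\big(\sqrt K\,s_i^{k-1},\,1-(k-1)/K\big).$$

Summing the Taylor inequality bounds the $i$th bracket in (5) by $(\tilde U_i(0,1)+C_\eta\epsilon)/\sqrt K$. Finally, $\tilde U_i(0,1)\to\gamma_i$ as $\eta\downarrow0$.

*Lower bound.* The hypothesis and Lemma 1(a) imply $Q/\mathcal V_K\to0$. By Theorem 3(b), it suffices to show for each block that

$$\liminf_{K\to\infty}\sqrt K\min_{w\in\Sigma_K}V(w)\ge\gamma. \tag{12}$$

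By Lemma 1(a), we need only consider sequences with $\|w\|_2\le C/\sqrt K$, where $C=\sqrt3\gamma/r$. Set to zero the entries exceeding $K^{-3/4}$, whose sum is at most $C^2K^{-1/4}$. The remaining vector $w'$ has $\|w'\|_2\ge(1-o(1))/\sqrt K$, and the entries of $u=w'/\|w'\|_2$ tend to zero uniformly.

Fix a step control on a partition $0=t_0<\dots<t_n=1$, whose $j$th value $\Gamma_j$ is a continuous function of the preceding Brownian increments. Such controls are dense in $L^2$ among admissible controls. Divide the indices $k$ into consecutive groups $G_j$ with $\sum_{G_j}u_k^2\to t_j-t_{j-1}$. With independent signs $\varepsilon_k$, set

$$Y_j=\sum_{k\in G_j}u_k\varepsilon_k,\qquad d_k=\varepsilon_k\Gamma_j(Y_1,\dots,Y_{j-1})\quad(k\in G_j).$$

By the central limit theorem and boundedness in $L^2$, the expectation $\mathbb Eh(\sum_ku_kd_k)$ converges to the value of the control. Hence $\liminf V(u)\ge\gamma$. Since $V(w)\ge\|w'\|_2V(u)$, this proves (12). □

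### 3.5 Comparison with weighted Mirror Descent

In (2), a block is charged $\sqrt{2\Omega}$. By (11), its true cost is $\gamma$. The next theorem compares the two without any dependence on the dimension.

**Theorem 5** *For every block:*

*(a) $\gamma\le\sqrt{2\Omega}\le\sqrt2\,\gamma$.*

*(b) $\sqrt{2\Omega}\le\gamma+r+\frac r2\log\big(1+2\sqrt{\pi\gamma/r}\big)$. In particular, $\sqrt{2\Omega}/\gamma\to1$ along every sequence of blocks with $\Omega/r^2\to\infty$.*

*(c) If the norm is Euclidean, then $\sqrt{2\Omega}\le\sqrt{\pi/2}\,\gamma$, with equality for a segment.*

*Proof* Let $W\ge h$ be convex, with a locally Lipschitz derivative and second derivative at most $H$ along every line of direction $\|g\|_*\le1$. Then its conjugate $W^*$ is $(1/H)$-strongly convex [24]. On $X$ we have $-W(0)\le W^*\le0$. Taking $\psi=HW^*$ gives

$$\Omega\le H\,W(0). \tag{13}$$

(a) The first inequality follows from (12) and Lemma 1(a). For the second, apply (13) to $W=U(\cdot,1)$. Lemma 4 allows $H=\gamma$, so $\Omega\le\gamma^2$.

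(b) We average over the horizon, in the spirit of the method of mixtures [21]. For $\beta>0$, let

$$W(s)=\frac1\beta\log\int_0^\infty e^{\beta U(s,t)-t}\,dt .$$

By (9), $W$ is finite and $W\ge h$. It is convex by Hölder's inequality. Let $\nu$ be the probability measure in $t$ proportional to the integrand. The bound $\gamma/\sqrt t$ in Lemma 4 is integrable at zero, so we may differentiate twice along a line. Almost everywhere,

$$\partial_y^2W=\mathbb E_\nu\partial_y^2U+\beta\operatorname{Var}_\nu(\partial_yU).$$

Since $\nabla_sU\in X$, the values of $\partial_yU$ lie in an interval of length $2r$. The variance is therefore at most $r^2$. Also,

$$\int_0^\infty(\beta\,\partial_tU-1)e^{\beta U-t}\,dt=-e^{\beta h(s)}<0,$$

so $\mathbb E_\nu\partial_y^2U\le2\mathbb E_\nu\partial_tU\le2/\beta$. Thus we may take $H=2/\beta+\beta r^2$.

With $A=\beta\gamma/2$, the substitution $t=y^2$ gives

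$$e^{\beta W(0)}=e^{A^2}\int_0^\infty2y\,e^{-(y-A)^2}dy\le e^{A^2}(1+2\sqrt\pi A).$$

Choose $\beta$ so that $A^2=\gamma/r$. Then (13) becomes

$$2\Omega\le(\gamma+2r)\Big(\gamma+r\log\big(1+2\sqrt{\pi\gamma/r}\big)\Big),$$

and the arithmetic–geometric mean inequality proves the bound. The limit follows because $\gamma/r\ge\sqrt\Omega/r$ by (a).

(c) Let $x_0=\nabla_sU(0,1)$ and $\varrho=\max_{x\in X}\|x-x_0\|$. The function $\frac12\|x-x_0\|^2$ shows that $\sqrt{2\Omega}\le\varrho$. Choose a unit vector $g$ with $h(g)-\langle g,x_0\rangle=\varrho$, and put

$$p(y)=U(yg,1)-y\langle g,x_0\rangle,\qquad P(y)=\mathbb E|y+Z| .$$

Differentiating the scaling identity in (9) gives $2\partial_tU(yg,1)=p-yp'$. Hence $p''+yp'-p\le0$ by Lemma 4, whereas $P''+yP'-P=0$. It follows that

$$\big(e^{y^2/2}(p'P-pP')\big)'=e^{y^2/2}P\,(p''+yp'-p)\le0 .$$

As $p'(0)=P'(0)=0$, the ratio $p/P$ is nonincreasing on $[0,\infty)$. It starts at $\gamma\sqrt{\pi/2}$ and tends to $\varrho$ by (9). This proves the inequality.

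For the segment $[-r,r]$, strong convexity at the midpoint gives $2\Omega\ge r^2$. A time change and Jensen's inequality give $\mathbb E|\int_0^1g\,dB|\le\mathbb E|Z|$, so $\gamma=r\sqrt{2/\pi}$ and equality holds. □

## 4 Optimality bounds for MRF optimization

In [15], an MRF is covered by $\mathcal T$ subgraphs. A first phase divides each cost $\theta_i$ among them. Its domain is a product of simplices with $\mathcal T$ vertices, with the $\ell_1$ norm and $L_i=|\theta_i|$, and its bound is $\sqrt{2\log\mathcal T/K}\sum_i|\theta_i|$. A second phase adjusts multipliers in Euclidean blocks of dimension $\mathcal T-1$.

Our lower bounds concern all functions allowed by these data. They do not exclude faster methods that use the internal structure of an MRF.

### 4.1 Two subgraphs

For $\mathcal T=2$, each simplex is a segment with $r=1$. Let $S_n$ denote a sum of $n$ independent random signs.

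**Corollary 2** *Let $\mathcal X=\prod_i[-r_i,r_i]$ and*

$$\kappa_K=\frac{\mathbb E|S_K|}K=2^{1-K}\binom{K-1}{\lfloor(K-1)/2\rfloor}.$$

*Then*

$$0\le\kappa_K\sum_iL_ir_i-\mathcal E_K\le6(2K+1)\max_iL_ir_i .$$

*Proof* Among mean-zero variables in $[-1,1]$, a random sign maximizes the expectation of every convex function. Backward induction therefore gives $V(w)=r\,\mathbb E|\sum_kw_k\varepsilon_k|$. This function is convex and symmetric in $w$, so uniform weights minimize it. Apply Theorems 2 and 3(a). □

Here step 1 of Algorithm 1 is a form of Cover's predictor [10]:

$$z_i^k=r_i\,\mathbb E\operatorname{clip}_{[-1,1]}\Big(\sum_{j<k}g_i^j/L_i+S_{K-k}\Big).$$

For the twenty iterations used in [15], it guarantees error $0.1762\sum_i|\theta_i|$. As the number of comparable blocks grows, no method has a better coefficient. The entropy bound has coefficient $0.2633$ and needs 45 iterations to reach the same guarantee.

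### 4.2 More subgraphs

For a simplex, $\gamma$ is twice the limiting constant of prediction with $\mathcal T$ experts and gains in $[0,1]$. That constant is $4/(3\sqrt{2\pi})$ for three experts and $\frac12\sqrt{\pi/2}$ for four [1,6]. Theorem 4 turns these values into exact constants for optimization.

| $\mathcal T$ | Exact constant $\gamma$ | Entropy constant $\sqrt{2\log\mathcal T}$ | Ratio of iteration bounds |
|---|---|---|---|
| 2 | $\sqrt{2/\pi}\approx0.798$ | 1.177 | 2.18 |
| 3 | $\frac43\sqrt{2/\pi}\approx1.064$ | 1.482 | 1.94 |
| 4 | $\sqrt{\pi/2}\approx1.253$ | 1.665 | 1.77 |

For the second phase, suppose that the multipliers are confined to Euclidean balls of radii $r_i$ and that $\mathcal T\ge3$. As in [3], take $d_k$ to be a random sign times a unit vector orthogonal to $\sum_{j<k}w_jd_j$. Together with Lemma 1(a), this gives $V_i(w)=r_i\|w\|_2$. Thus $\mathcal V_K=\sum_iL_ir_i/\sqrt K$, which equals (2). For every $K$, weighted MD started at the centers is therefore exactly optimal in the limit of many comparable blocks, even when the blocks are discs.

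## 5 Conclusion

On a product of many blocks, the minimax error of nonsmooth concave maximization is the weighted online regret of the blocks. The identity holds at every horizon for simplices and Euclidean sets, and to leading order for arbitrary normed blocks. The best weighted MD bound is within a factor $\sqrt2$ of the leading term, and within the sharp factor $\sqrt{\pi/2}$ for Euclidean blocks. We have not determined whether $\sqrt{\pi/2}$ is valid for every norm, nor the exact constant when $K$ is proportional to $N$.
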